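# The Price of Self-Consuming Training Is a Factor of Two: Preventing Model Collapse at Any Proportion of Real Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on a mixture of real data and its own outputs can collapse. Known guarantees against collapse typically keep the proportion of real data bounded below, or restrict the model family. We show that a suitable training rule needs neither condition. Consider any algorithm for learning distributions on a countable space, and a loop that retains $m$ real examples. There is a rule that sees only the mixed dataset and whose expected total variation error is at most **twice** that of the given algorithm on the real examples alone. This holds for every real distribution, every generation and every amount of synthetic data. The factor two is optimal, and one synthetic example per generation already forces it. When the real examples are redrawn in each generation, a different rule attains the classical metric entropy rate of $m$ clean examples, however small their proportion becomes. Finally, we give a bound for transformers that is independent of both the generation and the proportion of real data.

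## 1 Introduction

Generative models now produce part of the data on which their successors are trained, and the origin of an individual example is rarely known. Such self-consuming training loops (STLs) can drive a model far from the real distribution (Shumailov et al., 2024; Alemohammad et al., 2024). Keeping real data in the loop is the usual remedy. However, synthetic data is cheap, so the proportion $\alpha$ of real data may become very small.

Fu et al. (2025) gave a general analysis of STLs. For datasets of size $n$, their bound on the distribution shift after $i$ generations is of order

$$
d_{\mathrm{TV}}(n)\,\frac{1-(1-\alpha)^i}{\alpha}, \tag{1}
$$

where $d_{\mathrm{TV}}(n)$ is the error of one round of training. They identify two conditions for preventing collapse: a non-negligible $\alpha$, and a property they call recursive stability. Guarantees that allow $\alpha\to0$ are known for regular parametric families. Without regularity, maximum likelihood can collapse after one round even though all real data is kept (Barzilai & Shamir, 2025).

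Is collapse a defect of particular training rules, or does enough synthetic data destroy the information in the real data? The question is not trivial, because a learner that sees only the mixed dataset has no evident way to locate the real examples. This paper answers it through the following contributions.

1. **Universal Prevention of Collapse.** When the real data is retained, every learning algorithm can be replaced by a rule whose risk in the loop is at most twice the algorithm's risk on clean data. The comparison holds separately at every real distribution. It needs no stability, smoothness or convexity, and no lower bound on $\alpha$ (Theorem 1).

2. **The Exact Price of Self-Consumption.** No constant below two is possible, even for rules with unrestricted outputs and a single synthetic example per generation (Theorem 2).

3. **Fresh Real Data at a Vanishing Proportion.** When each generation receives $m$ new real examples, an explicit rule attains the entropy rate for $m$ clean examples, uniformly over generations and over $\alpha\le 1/24$. The class need not be convex, and the rule outputs only members of it (Theorem 3).

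4. **Application to Transformers.** Any number of Metropolis-adjusted training steps on the mixed data preserves a pretrained transformer's fit to the real data, up to a term of order (number of weight bits)$/m$ (Theorem 4).

## 2 Related Work

We first discuss guarantees for STLs, then the origins of our tools.

**Self-consuming Training Loops.** Bertrand et al. (2024) prove local stability of likelihood retraining when the share of real data is large enough. Marchi et al. (2026) derive a sufficient real-to-synthetic ratio for categorical models sampled with a temperature. For accumulating data, Gerstgrasser et al. (2024) and Dey & Donoho (2024) obtain a variance inflation of $\pi^2/6$ in linear regression and, asymptotically, in exponential families. Barzilai & Shamir (2025) give finite-sample bounds for regular maximum likelihood, with a sample size polylogarithmic in the number of generations. Kazdan et al. (2024) ask whether the number or the proportion of real examples matters. Jangjoo et al. (2025) find that even one real example can prevent degeneration in exponential families.

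For loops that accumulate fresh real data, Wang et al. (2026) obtain a rate exponent equal to the smaller of $\alpha$ and the clean exponent, for convex classes. Turgeman & Tirer (2026) give a sharp convergence criterion for Gaussian estimation. Kanabar & Gastpar (2025) study minimax rates on finite alphabets, for a learner that knows the batches and the mixing proportions.

**Posterior Sampling and Finite Memory.** Alternating data generation with posterior sampling is a Gibbs sampler. This fact underlies data augmentation (Tanner & Wong, 1987) and Bayesian iterated learning (Griffiths & Kalish, 2007), and is closely related to martingale posteriors (Fong et al., 2023). Lemma 5 is a version of it. Lemma 6 combines the two-copy comparison of Cover & Hart (1967) with a fixed-point argument of the type in Fan (1972). Asilis et al. (2025) use Bayesian learners in a related way to obtain near-optimal proper learners for finite supervised problems. We claim no novelty for these two lemmas. Theorem 3 uses the sets of Yatracos (1985), and the idea of Hellman & Cover (1970) that rare transitions can control a finite-state learner.

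**Remark 1.** Most results on STLs analyze a given training rule. We ask what the best rule can achieve. To our knowledge, Theorems 1 and 2 give the first comparison between an STL and clean learning that holds for all algorithms and has an optimal constant.

## 3 Preliminaries

### 3.1 Generative Models within Self-consuming Training Loops

Let $\mathcal Z$ be a countable set of examples, such as all finite token sequences. A generative model is an element of the set $\Delta(\mathcal Z)$ of distributions on $\mathcal Z$. Datasets are finite multisets, and $+$ denotes their union. We use

$$
\mathrm{TV}(P,Q)=\sum_z\big(P(z)-Q(z)\big)_+,\qquad H^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}.
$$

**Definition 1 (Blind learner).** A blind learner $\mathcal B$ is a randomized map from datasets to generative models. Each call uses independent randomness.

A blind learner receives no labels of origin, timestamps, generation number or previous model.

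**Definition 2 (STL with retained real data).** Let $S_0$ consist of $m$ independent examples from the real distribution $P$, and let $\widetilde S_0=S_0$. Generation $j$ trains $\mathcal G_j=\mathcal B(\widetilde S_j)$. To form $\widetilde S_{j+1}$, some of the synthetic examples in $\widetilde S_j$ are deleted and $k_{j+1}$ independent examples from $\mathcal G_j$ are added. The numbers $k_j$ and the indices of the deleted examples are fixed in advance and form the *schedule*.

Deleting all old synthetic examples gives the replacement loop, with $\alpha=m/(m+k_j)$. Deleting none gives the accumulation loop. Sliding windows are also schedules.

**Definition 3 (STL with fresh real data).** Generation $0$ is as above. For $j\ge1$, the dataset $\widetilde S_j$ consists of $m$ new independent examples from $P$ and $k$ independent examples from $\mathcal G_{j-1}$.

### 3.2 The Clean Benchmark

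A *clean algorithm* $\mathcal A$ is any randomized map from $\mathcal Z^m$ to $\Delta(\mathcal Z)$. It is evaluated on $S_0$ alone, so it represents what perfect filtering of synthetic data would allow. For a class $\mathcal P\subseteq\Delta(\mathcal Z)$ and the loop of Definition 2, define

$$
R_{\rm clean}(\mathcal P,m)=\inf_{\mathcal A}\sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(P,\mathcal A(S_0)),
$$

$$
R_{\rm loop}(\mathcal P,m)=\inf_{\mathcal B}\sup_{P\in\mathcal P}\ \sup_{\text{schedules}}\ \sup_{i\ge0}\ \mathbb E\,\mathrm{TV}(P,\mathcal G_i).
$$

## 4 General Theoretical Results

### 4.1 Retained Real Data

**Theorem 1 (Universal Prevention of Collapse).** *Let $\mathcal P\subseteq\Delta(\mathcal Z)$ be any nonempty class, possibly all of $\Delta(\mathcal Z)$. Let $m\ge1$, let $\mathcal A$ be any clean algorithm, and let $d\in\{\mathrm{TV},H^2\}$. There is a blind learner such that, in the loop of Definition 2,*

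$$
\mathbb E\,d(P,\mathcal G_i)\le 2\,\mathbb E\,d(P,\mathcal A(S_0))
$$

*for every $P\in\mathcal P$, every schedule and every $i\ge0$. Similarly, for each $\varepsilon\in(0,1/2)$ there is a blind learner such that, for all such $P$, schedules and $i$,*

$$
\Pr\big[\mathrm{TV}(P,\mathcal G_i)>2\varepsilon\big]\le2\Pr\big[\mathrm{TV}(P,\mathcal A(S_0))>\varepsilon\big].
$$

*If $\mathcal P$ is compact in total variation, these learners output only members of $\mathcal P$.*

**Remark 2. Effect of the Real Data Proportion.** Suppose the clean expected TV error is at most $d_{\mathrm{TV}}(m)$, and a downstream loss takes values in $[0,M]$. The risk of any hypothesis under $P$ differs from its risk under $\alpha P+(1-\alpha)\mathcal G_i$ by at most $M\,\mathrm{TV}(P,\mathcal G_i)$. In expectation, Theorem 1 therefore replaces (1) by

$$
2\,d_{\mathrm{TV}}(\alpha n).
$$

If $d_{\mathrm{TV}}(n)=n^{-s}$ with $s<1$, the long-run value of (1) is larger by a factor of order $\alpha^{s-1}$. Only the number of real examples enters our bound.

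**Remark 3. Comparison with Previous Works.** The theorem goes beyond the guarantees of Section 2 in three respects.

1. **Arbitrary classes.** Every class on $\mathcal Z$ that is learnable from clean data remains learnable in the loop.
2. **Pointwise comparison.** If $\mathcal A$ adapts to sparsity, tolerates misspecification or performs unusually well on certain distributions, the blind learner inherits that guarantee within a factor two.
3. **Unbounded horizon.** One learner serves all schedules, and $m$ need not grow with the number of generations.

**Remark 4. Scope.** The learner depends on $\mathcal P$, $\mathcal A$, $m$ and the loss. Its construction is not computationally efficient. The bounds apply to each generation separately, and they assume exact sampling from the current model. Appendix A.2 also treats totally bounded classes on arbitrary measurable spaces, with an arbitrarily small additive error.

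**Remark 5. Proof Sketch of Theorem 1.** A learner that draws its model from a posterior, treating every example as real, turns the loop into a Gibbs sampler. Given $S_0$, every generation then has the same law. On a finite class, a fixed point supplies a prior whose posterior sample has at most about twice the risk of $\mathcal A$ at every $P$.

For an infinite class, these priors need not converge. We instead take a limit of the whole family of posteriors, indexed by datasets. The limiting models can lose mass, and normalizing them breaks the Gibbs structure. Reweighting each model by a suitable power of its mass restores that structure without increasing the loss.

### 4.2 Optimality of the Factor Two

**Theorem 2 (Lower Bound).** *Let $m$ be odd, $c<2$ and $\{0,1\}\subseteq\mathcal Z$. There are distributions $P_0,P_1$ and a clean algorithm, with the same expected TV error $r>0$ under both, for which the following holds. In the replacement loop with one synthetic example per generation, every blind learner satisfies*

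$$
\max_{b\in\{0,1\}}\ \limsup_{i\to\infty}\ \mathbb E_{P_b}\mathrm{TV}(P_b,\mathcal G_i)> c\,r .
$$

The learner here may output any distribution. In particular, it may try to mark its samples with symbols that real data never contains.

Generation $0$ is itself a clean algorithm, so Theorem 1 gives

$$
\boxed{R_{\rm clean}(\mathcal P,m)\le R_{\rm loop}(\mathcal P,m)\le2\,R_{\rm clean}(\mathcal P,m)}
$$

for every class. By Theorem 2, the constant $2$ is best possible for every odd $m$. In the worst case over classes, unlimited synthetic data costs no more than one synthetic example per generation.

### 4.3 Fresh Real Data

When the real examples change in each generation, there is no fixed posterior to preserve. Moreover, when $k$ is much larger than $m^2$, a dataset can be statistically almost indistinguishable from a purely synthetic one. We show that the real data can still control the loop. In this subsection $\mathcal Z$ may be any measurable space.

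**Theorem 3 (Entropy Rate at a Vanishing Proportion).** *Let $\varepsilon\in(0,1)$, $m\ge1$, and let $V$ be a set of $N\ge2$ distributions at pairwise TV distance greater than $\varepsilon$. There is a blind learner with outputs in $V$ for which the following holds. For every $P$ within TV distance $\varepsilon$ of $V$ and every $k\ge23m$, the loop of Definition 3 satisfies*

$$
\sup_{i\ge0}\ \Pr\big[\mathrm{TV}(P,\mathcal G_i)>8\varepsilon\big]\le5N^4e^{-m\varepsilon^2/32}.
$$

*If $\mathcal G_0$ is replaced by an arbitrary member of $V$, the same bound holds in the limit $i\to\infty$.*

**The learner.** For distinct $v,w\in V$, choose a set $E_{vw}$ with $v(E_{vw})-w(E_{vw})=\mathrm{TV}(v,w)$, taking $E_{wv}$ to be its complement. Let $\mathcal F$ be the collection of these sets, so $|\mathcal F|\le N^2$. For a signed measure $\mu$ of total mass zero, put $\|\mu\|=\max_{E\in\mathcal F}\mu(E)$. This seminorm is bounded by TV distance, and $\|v-w\|=\mathrm{TV}(v,w)$ on $V$.

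For a dataset $D$ of size $n$ with empirical distribution $\widehat P$, define

$$
\lambda=\frac{\varepsilon}{32},\qquad \beta=e^{-8n\lambda^2},\qquad
W_{v,E}=\prod_{z\in D}\Big(1+\lambda\big(\mathbf 1_E(z)-v(E)\big)\Big),
$$

$$
g_v=\min\Big\{1,\ \beta\sum_{E\in\mathcal F}W_{v,E}\Big\}.
$$

To *restart* means to output a uniformly random member of $V$. The learner acts as follows.

1. If $n=m$, output a minimizer of $\|\widehat P-v\|$ over $V$.
2. Otherwise, look for $v\in V$ with $\|\widehat P-v\|\le9\lambda$. There is at most one. If there is none, restart.
3. If there is one, restart with probability $g_v$ and output $v$ otherwise.

**Remark 6. Convergence Rates.** Take $V$ to be a maximal $\varepsilon$-separated subset of a totally bounded class, of size $N(\varepsilon)$. The error is then of the order of the solution to $m\varepsilon^2\asymp\log N(\varepsilon)$, which is the clean-data rate of Yatracos (1985). For $s$-Hölder densities on $[0,1]^p$, it is the minimax rate $m^{-s/(2s+p)}$.

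**Remark 7. Proof Sketch of Theorem 3.** When $\alpha$ is small, the synthetic majority identifies the previous model $v$, and restarts are rare. Each synthetic example contributes a factor of mean exactly one to $W_{v,E}$. Hence

$$
\mathbb E\,W_{v,E}=\big(1+\lambda(P-v)(E)\big)^m, \tag{2}
$$

whatever $k$ is. Inaccurate models are therefore abandoned at a rate that exceeds the rate for an accurate model by a factor exponential in $m\varepsilon^2$. An excursion argument turns this ratio into a bound at every generation. Recovery from an inaccurate initial model can take time exponential in $n$.

## 5 Theoretical Analysis of Transformers

The invariance behind Theorem 1 also holds for training procedures that are easy to run, provided they start from the previous weights.

### 5.1 Settings

Let $\Theta$ be the set of weight vectors of a transformer with $p$ parameters stored in $b$ bits each, so $N=|\Theta|\le2^{bp}$. Write $p_\theta(y\mid x)>0$ for the probability of response $y$ to prompt $x$. The real dataset $S_0$ consists of $m$ i.i.d. pairs. The loop follows Definition 2, except that the model generates only responses. Synthetic prompts are arbitrary and fixed before the loop begins. Put

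$$
\widehat R(\theta)=-\frac1m\sum_{(x,y)\in S_0}\log p_\theta(y\mid x),\qquad
\nu_D(\theta)\propto\prod_{(x,y)\in D}p_\theta(y\mid x).
$$

We call training *balanced* if $\theta_j$ is obtained from $\theta_{j-1}$ by a Markov kernel, determined by $\widetilde S_j$, that leaves $\nu_{\widetilde S_j}$ invariant. Any fixed number of Metropolis–Hastings steps on the total cross-entropy of the mixed dataset is balanced. The proposals may use gradients, and the steps need not mix.

### 5.2 Generalization Bound

**Theorem 4.** *Under balanced training, the following hold for every schedule, every $i\ge0$ and every $\delta\in(0,1)$.*

*(a) For any real distribution and any pretrained $\theta_0$, with probability at least $1-\delta$,*

$$
\widehat R(\theta_i)\le\widehat R(\theta_0)+\frac{\log(N/\delta)}m .
$$

*(b) Suppose the real responses follow $p_{\theta^*}$ for some $\theta^*\in\Theta$, and $\widehat R(\theta_0)\le\widehat R(\theta^*)+\varepsilon_{\rm opt}$ almost surely. With probability at least $1-\delta$,*

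$$
\mathbb E_x\,H^2\big(p_{\theta^*}(\cdot\mid x),p_{\theta_i}(\cdot\mid x)\big)\le\frac{\varepsilon_{\rm opt}}2+\frac{\log(N/\delta)}m,
$$

*where $x$ follows the real prompt distribution.*

**Remark 8. Dependence on the Architecture.** Since $\mathrm{TV}^2\le2H^2$, part (b) gives an average TV error of order $\sqrt{\varepsilon_{\rm opt}+bp/m}$ at fixed confidence. The architecture enters only through the number of weight bits. Part (a) controls the loss on the real examples although training never identifies them. The transformer bound of Fu et al. (2025) concerns in-context learning, a different setting. To make it uniform in $i$, they take $\alpha=1-\widetilde B_W^{-L}$, where $L$ is the depth and $\widetilde B_W>1$ depends on the weight norm.

## 6 Conclusion

As long as the real data stays in the dataset, collapse is not statistically forced. A learner that cannot tell real from synthetic examples can match any clean algorithm within a factor two, and no smaller factor is possible in general. With fresh real data, the entropy rate remains attainable as the real proportion tends to zero.

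We do not know whether a comparison with every clean algorithm holds for fresh data, and Theorem 3 does not cover $\alpha>1/24$. Distorted sampling, content-dependent filtering and several competing models also lie outside our results.

## References

- S. Alemohammad et al. Self-consuming generative models go MAD. *ICLR*, 2024.
- J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.
- D. Barzilai and O. Shamir. When models don't collapse: On the consistency of iterative MLE. *NeurIPS*, 2025.
- Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, 13, 1967.
- A. Dey and D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.
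- K. Fan. A minimax inequality and applications. In *Inequalities III*, 1972.
- E. Fong, C. Holmes and S. Walker. Martingale posterior distributions. *J. R. Stat. Soc. B*, 85, 2023.
- S. Fu, Y. Wang, Y. Chen, X. Tian and D. Tao. A theoretical perspective: How to prevent model collapse in self-consuming training loops. *ICLR*, 2025.
- M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. *COLM*, 2024.
- T. Griffiths and M. Kalish. Language evolution by iterated learning with Bayesian agents. *Cognitive Science*, 31, 2007.
- M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 41, 1970.
- F. Jangjoo, M. Marsili and Y. Roudi. Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623, 2025.
- M. Kanabar and M. Gastpar. Model non-collapse: Minimax bounds for recursive discrete distribution estimation. arXiv:2501.19273, 2025.
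- J. Kazdan et al. Collapse or thrive? Perils and promises of synthetic data in a self-generating world. arXiv:2410.16713, 2024.
- M. Marchi, J. P. Silvestre, B. Gharesifard and P. Tabuada. Preventing model collapse: A Fisher-Rao perspective on the dynamics of training with synthetic data. arXiv:2609.18878, 2026.
- I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 631, 2024.
- M. Tanner and W. Wong. The calculation of posterior distributions by data augmentation. *J. Amer. Statist. Assoc.*, 82, 1987.
- R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.
- K. Wang, H. Niu and D. Li. Can generative artificial intelligence survive data contamination? Theoretical guarantees under contaminated recursive training. arXiv:2602.16065, 2026.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.

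## A Appendix

### A.1 Auxiliary Definitions and Lemmas

Fix $S_0$ and a schedule. Suppose the synthetic example with index $u$ has density $p_{\theta,u}$ when generated by the model $\theta$. The dependence on $u$ allows for prompts. For an indexed collection $Y=(y_u)$, write $p_\theta(Y)=\prod_up_{\theta,u}(y_u)$. Given a probability measure $\nu$ on models, let $\nu(d\theta\mid Y)\propto p_\theta(Y)\nu(d\theta)$ whenever this can be normalized. Let $Y_j$ be the synthetic part of $\widetilde S_j$.

**Lemma 5 (Invariance).** *Suppose $\theta_j$ is obtained from $\theta_{j-1}$ by a Markov kernel, determined by $Y_j$, that preserves $\nu(\cdot\mid Y_j)$ whenever the latter is defined. If $\theta_0\sim\nu$, then $\theta_i\sim\nu$ for all $i$. If the law of $\theta_0$ is at most $C\nu$, then so is the law of $\theta_i$.*

*Proof.* Let $\theta_0\sim\nu$. We show by induction that $(\theta_j,Y_j)$ has law $\nu(d\theta)p_\theta(Y)\,dY$. This holds at $j=0$, where $Y_0$ is empty.

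Suppose it holds at $j-1$. Given $\theta_{j-1}$, the entries of $Y_{j-1}$ are independent with densities $p_{\theta_{j-1},u}$. Deleting prescribed entries and appending independent draws from $\theta_{j-1}$ preserves this property. Thus $(\theta_{j-1},Y_j)$ has the stated law, and the conditional law of $\theta_{j-1}$ given $Y_j$ is $\nu(\cdot\mid Y_j)$. The kernel preserves this conditional law, which completes the induction.

The last assertion follows because the law of $\theta_i$ is a positive linear function of the law of $\theta_0$. ∎

We treat the three claims of Theorem 1 together. For a subprobability vector $q$ and a distribution $Q$, define the following losses.

| Claim | Loop loss $\ell_P(q)$ | Clean loss $c(P,Q)$ |
|---|---|---|
| Total variation | $\sum_z(P(z)-q(z))_+$ | $\mathrm{TV}(P,Q)$ |
| Hellinger | $1-\sum_z\sqrt{P(z)q(z)}$ | $H^2(P,Q)$ |
| Tail probability | $\mathbf 1\{\sum_z(P(z)-q(z))_+>2\varepsilon\}$ | $\mathbf 1\{\mathrm{TV}(P,Q)>\varepsilon\}$ |

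In each case $0\le\ell_P\le1=\ell_P(0)$, and $\ell_P$ is nonincreasing in every coordinate.

Each $\ell_P$ is also lower semicontinuous under pointwise convergence. The first is continuous by dominated convergence. The second is continuous because the sum outside a finite set $E$ is at most $\sqrt{P(E^c)}$, uniformly in $q$. The third is the indicator of an open set.

If $P,P'$ are i.i.d. random distributions and $Q$ is fixed, then

$$
\mathbb E\,\ell_P(P')\le2\,\mathbb E\,c(P,Q). \tag{3}
$$

For the first and third rows, this follows from the triangle inequality. For the second, use $H^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$ and the fact that i.i.d. vectors $U,U'$ satisfy

$$
\mathbb E\|U-U'\|_2^2=2\,\mathbb E\|U-\mathbb EU\|_2^2\le2\,\mathbb E\|U-u\|_2^2
$$

for every fixed $u$. From now on, write $r(P)=\mathbb E_{S\sim P^m}\,c(P,\mathcal A(S))$.

**Lemma 6 (A Prior for a Finite Class).** *For every finite nonempty class $F$ and every $\tau>0$, there is a prior $\pi$ with full support on $F$ such that*

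$$
\mathbb E_{S\sim P^m}\sum_{q\in F}\pi(q\mid S)\,\ell_P(q)\le2r(P)+\tau\log|F|\qquad\text{for all }P\in F .
$$

*Proof.* For a full-support prior $\pi$, let $f_P(\pi)$ be the left side minus $2r(P)$. It lies in $[-2,1]$ and is continuous in $\pi$ by dominated convergence.

Draw $P\sim\pi$, then $S\sim P^m$, then $P'\sim\pi(\cdot\mid S)$. Given $S$, the distributions $P$ and $P'$ are i.i.d. and independent of $\mathcal A(S)$. By (3),

$$
\sum_{P\in F}\pi(P)f_P(\pi)\le0. \tag{4}
$$

Let $\Xi(\pi)=\sum_Pe^{f_P(\pi)/\tau}$. The map $\pi\mapsto\big(e^{f_P(\pi)/\tau}/\Xi(\pi)\big)_{P\in F}$ is a continuous self-map of the compact convex set of priors whose entries are all at least $e^{-3/\tau}/|F|$. By Brouwer's theorem it has a fixed point. There,

$$
f_P(\pi)=\tau\log\pi(P)+\tau\log\Xi(\pi).
$$

Averaging over $\pi$ and using (4) gives $\log\Xi(\pi)\le-\sum_P\pi(P)\log\pi(P)\le\log|F|$. Since $\log\pi(P)\le0$, we obtain $f_P(\pi)\le\tau\log|F|$. ∎

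### A.2 Proof of Theorem 1

**Constructing a Coherent Family of Posteriors.** Let $\mathcal Q$ be the closure of $\mathcal P$ in the compact metrizable space $[0,1]^{\mathcal Z}$. By Fatou's lemma, every $q\in\mathcal Q$ has mass $|q|=\sum_zq(z)\le1$.

Consider families $K=(K_D)$ of probability measures on $\mathcal Q$, indexed by all datasets $D$. They form a compact space in the product of the weak topologies. Call $K$ *coherent* if

$$
q(z)\,K_D(dq)=\Big(\int q'(z)\,K_D(dq')\Big)K_{D+\{z\}}(dq)\qquad\text{for all }D,z. \tag{5}
$$

Testing (5) against continuous functions shows that coherence is a closed condition. The functional

$$
\mathcal R_P(K)=\sum_{S\in\mathcal Z^m}P^m(S)\int\ell_P\,dK_S
$$

is a sum of nonnegative lower semicontinuous functions, so it is lower semicontinuous. Hence the sets

$$
\mathcal C_{P,\eta}=\{K\text{ coherent}:\ \mathcal R_P(K)\le2r(P)+\eta\},\qquad P\in\mathcal P,\ \eta>0,
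$$

are closed.

Any finitely many of these sets intersect. To see this, apply Lemma 6 to the distributions involved, with $\tau$ small enough. Set $K_D=\pi(\cdot\mid D)$ when $D$ has positive marginal likelihood. Otherwise set $K_D=\delta_{Q_0}$, for one fixed $Q_0\in\mathcal P$. There are three cases in (5).

- If $D+\{z\}$ has positive marginal likelihood, (5) is Bayes' rule.
- If $D$ has positive marginal likelihood but $D+\{z\}$ does not, both sides vanish.
- If $D$ has zero marginal likelihood, both sides equal $Q_0(z)\delta_{Q_0}$.

By compactness, there is a coherent $K$ with

$$
\mathcal R_P(K)\le2r(P)\qquad\text{for every }P\in\mathcal P. \tag{6}
$$

Write $q(Y)=\prod_{y\in Y}q(y)$. Iterating (5) gives constants $c_{D,Y}\in[0,1]$ such that

$$
q(Y)K_D(dq)=c_{D,Y}\,K_{D+Y}(dq). \tag{7}
$$

**Defining the Learner.** For $q\ne0$, put $\bar q=q/|q|$. For a dataset $D$, define

$$
\mu_D(dq)=\mathbf 1\{q\ne0\}\,|q|^{\,m-|D|}\,K_D(dq).
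$$

If $\mu_D$ has finite positive mass, the learner draws $q$ from its normalization and outputs $\bar q$. Otherwise it outputs $Q_0$. This learner is blind. If $\mathcal P$ is compact in total variation, then $\mathcal Q=\mathcal P$, so all outputs belong to $\mathcal P$.

**Bounding the Risk in the Loop.** Condition on $S_0=S$. We claim that

$$
\mathbb E[\ell_P(\mathcal G_i)\mid S_0=S]\le\int\ell_P\,dK_S . \tag{8}
$$

If $K_S=\delta_0$, the right side is $1$ and there is nothing to prove. Otherwise let $\nu$ be $K_S$ conditioned on $q\ne0$. Since $|S|=m$, this is the normalization of $\mu_S$. Multiplying (7) by $\mathbf 1\{q\ne0\}|q|^{-|Y|}$ gives

$$
\bar q(Y)\,\mu_S(dq)=c_{S,Y}\,\mu_{S+Y}(dq).
$$

The left side is a finite measure. Whenever it is nonzero, $c_{S,Y}>0$ and $\mu_{S+Y}$ has finite positive mass. The normalization of $\mu_{S+Y}$ is then the posterior $\nu(\cdot\mid Y)$ for the model in which $q$ generates examples from $\bar q$.

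Drawing afresh from this posterior preserves it, so Lemma 5 applies. Given $S_0=S$, every $\mathcal G_i$ has the law of $\bar q$ with $q\sim\nu$. Therefore

$$
\mathbb E[\ell_P(\mathcal G_i)\mid S_0=S]=\int\ell_P(\bar q)\,d\nu\le\int\ell_P(q)\,d\nu\le\int\ell_P\,dK_S .
$$

The first inequality uses $\bar q\ge q$. The second holds because conditioning removed only the point $0$, where the loss is maximal. This proves (8). Averaging over $S$ and applying (6) completes the proof. ∎

**Extension to General Example Spaces.** Let $\mathcal P$ be totally bounded in TV on any measurable space, and let $F\subseteq\mathcal P$ be a finite $\gamma$-net. Lemmas 5 and 6 apply to $F$, using densities with respect to $\sum_{P\in F}P$. Run the resulting posterior sampler, with a fixed output where the posterior is undefined. Replacing $P$ by its nearest net point changes the law of $S_0$ by at most $m\gamma$ in TV, and changes the TV loss by at most $\gamma$. Hence

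$$
\mathbb E\,\mathrm{TV}(P,\mathcal G_i)\le2\,\mathbb E\,\mathrm{TV}(P,\mathcal A(S_0))+3(m+1)\gamma+\tau\log|F| .
$$

The additive term can be made arbitrarily small by choosing first $\gamma$ and then $\tau$.

### A.3 Proof of Theorem 2

Write $m=2h+1$. For small $\delta>0$, let $P_b(b)=1-\delta$ and $P_b(1-b)=\delta$. The clean algorithm outputs $P_b$, where $b$ is the majority symbol. All constants in $O(\cdot)$ depend only on $m$.

Let $S^b$ be the dataset with $h+1$ copies of $b$ and $h$ copies of $1-b$. Put $w=\binom mh\delta^h(1-\delta)^h$. Under $P_b$,

$$
\Pr[S_0=S^b]=w(1-\delta),\qquad\Pr[S_0=S^{1-b}]=w\delta .
$$

The clean risk is

$$
r=(1-2\delta)\Pr[\mathrm{Bin}(m,\delta)\ge h+1]=w\delta\,(1+O(\delta)).
$$

Fix a blind learner. We may assume that both limits superior in the theorem are at most $2r$, since otherwise we are done.

The tied dataset $T=S^0+\{1\}=S^1+\{0\}$ can arise from either majority. Let $Q=\mathbb E\,\mathcal B(T)$ be the learner's mean output on it. By symmetry, assume $Q(1)\ge Q(0)$.

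**Error When the Real Majority Is Correct.** Condition on $S_0=S^0$. Let $L_i$ be the conditional expectation of $\mathrm{TV}(P_0,\mathcal G_i)$. For $i\ge1$, let

$$
t_i=\Pr[\widetilde S_i=T]=\mathbb E\,\mathcal G_{i-1}(1).
$$

On the event $\widetilde S_i=T$, use $\mathrm{TV}(P_0,\mathcal G_i)\ge1-\delta-\mathcal G_i(0)$. On its complement, use $\mathrm{TV}(P_0,\mathcal G_i)\ge\delta-\mathcal G_i(1)$. This gives

$$
\begin{aligned}
L_i&\ge t_i\big(1-\delta-Q(0)\big)+\delta(1-t_i)-\big(t_{i+1}-t_iQ(1)\big)\\
&\ge\delta+(1-2\delta)t_i-t_{i+1}.
\end{aligned}
$$

Also $t_i\le\delta+L_{i-1}$, because $\mathcal G_{i-1}(1)\le\delta+\mathrm{TV}(P_0,\mathcal G_{i-1})$. Hence

$$
L_i+2\delta L_{i-1}\ge\delta-2\delta^2+t_i-t_{i+1}.
$$

Averaging over $i$, the last two terms telescope, and

$$
\limsup_iL_i\ge\frac{\delta-2\delta^2}{1+2\delta}. \tag{9}
$$

**Error When the Real Majority Is Wrong.** Given $S_0=S^1$, the loop has the same law under $P_0$ and $P_1$. Our assumption on the risk under $P_1$ implies

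$$
\limsup_i\mathbb E[\mathrm{TV}(P_1,\mathcal G_i)\mid S_0=S^1]\le\frac{2r}{w(1-\delta)}=O(\delta).
$$

Since $\mathrm{TV}(P_0,P_1)=1-2\delta$, the triangle inequality gives

$$
\liminf_i\mathbb E[\mathrm{TV}(P_0,\mathcal G_i)\mid S_0=S^1]\ge1-O(\delta). \tag{10}
$$

Weight (9) by $w(1-\delta)$ and (10) by $w\delta$. Then

$$
\limsup_i\mathbb E_{P_0}\mathrm{TV}(P_0,\mathcal G_i)\ge2w\delta\,(1-O(\delta))\ge(2-O(\delta))\,r .
$$

The constants do not depend on the learner, so one sufficiently small $\delta$ works for all learners. ∎

### A.4 Proof of Theorem 3

Let $n=m+k\ge24m$ and $\alpha=m/n$. Define

$$
x=e^{m\lambda\varepsilon}=e^{32m\lambda^2}=e^{m\varepsilon^2/32},\qquad\zeta=N^2e^{-2n\lambda^2}.
$$

We may assume $x\ge5N^4$, since otherwise the bound is trivial. As $n\ge24m$,

$$
\zeta\le\frac{N^2}{x}\le\frac1{5N^2},\qquad x^3\le e^{4n\lambda^2}\le\frac1\beta. \tag{11}
$$

For $v\in V$, put $e_v=\|P-v\|$, and call $v$ *bad* if $e_v>6\varepsilon$. Fix $v^*\in V$ with $\mathrm{TV}(P,v^*)\le\varepsilon$. If $v$ is not bad, then

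$$
\mathrm{TV}(P,v)\le\varepsilon+\|v^*-v\|\le2\varepsilon+e_v\le8\varepsilon .
$$

It therefore suffices to bound the probability that $\mathcal G_i$ is bad.

The models form a time-homogeneous Markov chain on $V$. From state $v$, the next dataset has independent examples with average law $M_v=\alpha P+(1-\alpha)v$, and $\|M_v-v\|=\alpha e_v$.

For any $n$ independent examples with average law $M$, Hoeffding's inequality and a union bound give

$$
\Pr\big[\|\widehat P-M\|>t\big]\le N^2e^{-2nt^2}. \tag{12}
$$

Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, we also have

$$
n\lambda(\widehat P-v)(E)-n\lambda^2\le\log W_{v,E}\le n\lambda(\widehat P-v)(E). \tag{13}
$$

In particular, $g_v=1$ whenever $\|\widehat P-v\|>9\lambda$.

**Upper Bounding the Probability of Leaving a Model.** By the last observation, the conditional probability of not outputting $v$ is at most $g_v$ on every dataset of size $n$. By (2),

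$$
\Pr[\mathcal G_{j+1}\ne v\mid\mathcal G_j=v]\le\beta N^2e^{m\lambda e_v}. \tag{14}
$$

**Lower Bounding the Probability of Restarting.** From state $v$, let $\rho_v$ be the probability of a restart. Let $\sigma_v$ be the probability of moving to another state without a restart. We distinguish three ranges of $\alpha e_v$.

*Range 1: $\alpha e_v\le6\lambda$.* Choose $E\in\mathcal F$ with $(P-v)(E)=e_v$. Tilt the law of the dataset by $W_{v,E}/\mathbb EW_{v,E}$. The examples remain independent. An example with original law $\mu\in\{P,v\}$ has its law changed in TV by

$$
\frac{\lambda\,\mu(E)(1-\mu(E))}{1+\lambda(\mu-v)(E)}\le\lambda .
$$

By (12), the event $\|\widehat P-v\|\le8\lambda$ has tilted probability at least $1-\zeta\ge1/2$. On this event the learner selects $v$ in step 2. Moreover, (13) gives $\beta W_{v,E}\le1$ there, so $g_v\ge\beta W_{v,E}$. By (2),

$$
\rho_v\ge\frac\beta2(1+\lambda e_v)^m\ge\frac\beta2e^{m\lambda e_v/2}.
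$$

*Range 2: $6\lambda<\alpha e_v\le10\lambda$.* With probability at least $1-\zeta$, we have $\|\widehat P-M_v\|\le\lambda$, and hence $5\lambda\le\|\widehat P-v\|\le11\lambda$. No other member of $V$ is then within $9\lambda$ of $\widehat P$, so the learner restarts with probability $g_v$. By (13) and (11), $g_v\ge\beta e^{4n\lambda^2}\ge\beta x^3$. Thus $\rho_v\ge\beta x^3/2$.

Call the states in Ranges 1 and 2 *slow*. From a slow state, moving without a restart requires

$$
\|\widehat P-M_v\|>32\lambda-9\lambda-10\lambda=13\lambda .
$$

Combining (12) with the bounds above, every slow state satisfies

$$
\sigma_v\le\beta\zeta,\qquad\rho_v\ge\frac\beta2,\qquad\text{and}\qquad\rho_v\ge\rho_*:=\frac{\beta x^3}2\ \text{ if $v$ is bad}. \tag{15}
$$

*Range 3: $\alpha e_v>10\lambda$.* On the event $\|\widehat P-M_v\|\le\lambda$, the learner either restarts or outputs a state $w$ with

$$
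e_w\le\|P-M_v\|+\|M_v-\widehat P\|+\|\widehat P-w\|\le(1-\alpha)e_v+10\lambda<e_v . \tag{16}
$$

**Bounding the Time Spent at Bad Models.** Let $h(v)$ be the expected number of visits to bad states before the first restart, starting from $v$ and counting the initial state. Put $h_*=\max_vh(v)$. This is finite, because every state has a positive restart probability.

For a slow state, conditioning on the first step and using (15) gives

$$
h(v)\le\frac{\mathbf 1\{v\text{ bad}\}+\sigma_vh_*}{\rho_v+\sigma_v}\le\frac1{\rho_*}+2\zeta h_* .
$$

From any other state, run the chain until it restarts, reaches a slow state, or encounters a dataset outside the event in Range 3. By (16), no state repeats before then, so this takes at most $N$ steps. The third alternative therefore has probability at most $N\zeta$. Consequently,

$$
h_*\le N+\frac1{\rho_*}+(N+2)\zeta h_* .
$$

By (11), $(N+2)\zeta\le1/2$ and $1/\rho_*\ge2$. Since also $N\ge2$,

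$$
h_*\le2\Big(N+\frac1{\rho_*}\Big)\le\frac{2N}{\rho_*}=\frac{4N}{\beta x^3}. \tag{17}
$$

**A Bound at Every Generation.** Start from any $v_0$ with $e_{v_0}\le2\varepsilon$. Let $U$ be the expected number of visits to bad states before the first return to $v_0$.

By (14), the first step leaves $v_0$ with probability at most $\beta N^2x^2$. Split the rest of the excursion into segments at its restarts. Each restart lands at $v_0$ with probability $1/N$, so the expected number of segments is at most $N$. Conditionally on its start, each segment contributes at most $h_*$ bad visits in expectation. By (17),

$$
U\le\beta N^2x^2\cdot N\cdot\frac{4N}{\beta x^3}=\frac{4N^4}x .
$$

Decomposing according to the last visit to $v_0$ before time $i$,

$$
\Pr\nolimits_{v_0}[\mathcal G_i\text{ bad}]=\sum_{t=1}^i\Pr\nolimits_{v_0}[\mathcal G_{i-t}=v_0]\ \Pr\nolimits_{v_0}[\mathcal G_1,\dots,\mathcal G_t\ne v_0,\ \mathcal G_t\text{ bad}]\le U .
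$$

In generation $0$, the minimum-distance rule gives $e_{\mathcal G_0}\le\varepsilon+2\|\widehat P-P\|$. By (12) with $m$ examples, this exceeds $2\varepsilon$ with probability at most $N^2e^{-m\varepsilon^2/2}\le N^4/x$. Adding the two probabilities gives the bound $5N^4/x$.

Finally, restarts make every transition probability positive. The chain therefore has the same limiting law from every initial state. Starting at $v^*$ shows that this law gives the bad states mass at most $4N^4/x$. ∎

### A.5 Proof of Theorem 4

Condition on $S_0$ and $\theta_0$, and let $\nu=\nu_{S_0}$. Then $\nu_{S_0+Y}=\nu(\cdot\mid Y)$, so Lemma 5 applies to balanced training. The point mass at $\theta_0$ is at most $\nu/\nu(\theta_0)$. Hence, for every $\theta$,

$$
\Pr[\theta_i=\theta\mid S_0,\theta_0]\le\frac{\nu(\theta)}{\nu(\theta_0)}=e^{m(\widehat R(\theta_0)-\widehat R(\theta))}. \tag{18}
$$

Each $\theta$ that violates the inequality in part (a) has probability at most $\delta/N$. A union bound proves (a).

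For part (b), let $a_\theta=\mathbb E_xH^2(p_{\theta^*}(\cdot\mid x),p_\theta(\cdot\mid x))$. A probability is at most its square root. Thus (18) and the assumption on $\theta_0$ give

$$
\begin{aligned}
\Pr[\theta_i=\theta]&\le e^{m\varepsilon_{\rm opt}/2}\ \mathbb E\prod_{(x,y)\in S_0}\sqrt{\frac{p_\theta(y\mid x)}{p_{\theta^*}(y\mid x)}}\\
&=e^{m\varepsilon_{\rm opt}/2}(1-a_\theta)^m\le e^{m(\varepsilon_{\rm opt}/2-a_\theta)} .
\end{aligned}
$$

Summing over all $\theta$ with $a_\theta>\varepsilon_{\rm opt}/2+\log(N/\delta)/m$ proves (b). ∎
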